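# Safety of Hierarchical Model Predictive Control and Planning: A Short Proof via Feedback Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kögel, Ibrahim, Kallies and Findeisen combine a slow, mode-selecting planner with a fast, cyclic horizon tube controller for linear systems with additive disturbances and fixed obstacles. Under invariance, inter-sample and terminal conditions, they show that initial feasibility of the planner implies feasibility of both layers, constraint satisfaction and obstacle avoidance at all times. We give a short, self-contained proof of this result for the unchanged scheme. The constraints of the lower layer say exactly that an affine feedback policy is safe for all disturbances until the next planning instant. The planner supplies such a policy, and a safe policy stays safe after a step. One induction therefore gives all the guarantees. It needs no disturbance-corrected candidate trajectories and no comparison between differently tightened sets.

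**Keywords:** model predictive control, planning, hierarchies, recursive feasibility, feedback policies

## 1 Introduction

Drones and mobile robots have to avoid obstacles while disturbances push them off course. The task is commonly divided between a planner, which solves a non-convex problem at a slow rate, and a controller, which tracks the plan at a fast rate. Each layer determines the data of the other. A safety guarantee must therefore show that neither layer ever leaves the other with an infeasible problem.

Many architectures address this coupling. Koeln and Alleyne [1] coordinate two model predictive control (MPC) layers over a mission. Bäthge et al. [2] bound the error of the lower layer by a contract. Building on [3], Kögel et al. [4] let the planner choose among several contracts, one for each operating mode. Their planner uses invariant tubes [5] and their controller uses growing tubes [6]. More recently, Benders et al. [7] co-design two nonlinear MPC layers, and Stamouli et al. [8] link a planner to a linear tracking law through simulation functions. Berkel et al. [9] use a cyclic horizon for a disturbance-free plant, where the tail of a feasible input sequence remains feasible.

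We consider the main result of [4], its Proposition 3, together with the safety statement in its Proposition 2. All numbering and comparisons refer to the arXiv version, which contains the only proof for this scheme known to us. That proof constructs one lower-layer trajectory after each planning step and another after each disturbance. Both must be checked against four families of tightened constraints.

Our proof removes these checks by working with feedback policies, for which the tail argument of the disturbance-free case applies. The ingredients are classical. The parametrization $u=Kx+c$, and the reuse of the offsets $c$ after a disturbance, appear in Chisci et al. [6]. Reasoning about policies that are admissible for all disturbances follows Scokaert and Mayne [10] and Goulart et al. [11]. For the planner we keep the usual extension by a terminal control law [12], as does [4].

This note makes two contributions:

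1. We describe the feasible set of the lower layer exactly, including its projected output constraint, by a condition that involves no tightened set.
2. We use this condition as a single invariant that gives feasibility of both layers and safety.

Section 2 states the problem. Section 3 presents the scheme and the proof. Section 4 explains the form of the invariant by an example, and Section 5 concludes.

*Notation.* We write $\mathbb G\oplus\mathbb H=\{g+h \mid g\in\mathbb G,\ h\in\mathbb H\}$ and $\mathbb G\ominus\mathbb H=\{g \mid g+h\in\mathbb G\text{ for all }h\in\mathbb H\}$. Closed-loop signals have a time argument, as in $x(k)$. Planned and predicted quantities have a subscript.

## 2 Problem Formulation

The vehicle is described by

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k), \tag{1}$$

with state $x$, input $u$, output $y$ and disturbance $w$.

*Constraints and obstacles:* For all $k\ge 0$ we require

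$$x(k)\in\mathbb X,\qquad u(k)\in\mathbb U,\qquad y(k)\notin\mathbb O, \tag{2}$$

where $\mathbb O$ is the union of the obstacles.

*Operating modes:* The disturbance bound depends on where the vehicle operates.

**Assumption 1.** (Mode-dependent disturbances) For each mode $i\in\{1,\dots,N_w\}$ there are sets $\mathbb X_i\subseteq\mathbb X$, $\mathbb U_i\subseteq\mathbb U$ and $\mathbb W_i\neq\emptyset$ such that $x(k)\in\mathbb X_i$ and $u(k)\in\mathbb U_i$ imply $w(k)\in\mathbb W_i$.

*Tubes:* As in [4], the design data include a gain $K$ and sets $\mathbb Z_i$ satisfying

$$(A+BK)\mathbb Z_i\oplus\mathbb W_i\subseteq\mathbb Z_i. \tag{3}$$

The growing tubes are defined by

$$\mathbb E_i(0)=\{0\},\qquad \mathbb E_i(j+1)=(A+BK)\mathbb E_i(j)\oplus\mathbb W_i. \tag{4}$$

## 3 Robust Hierarchical Planning and Control via Safe Policies

The planner runs at the multiples of an integer $M>1$, and the controller runs at every step. In [4] each layer minimizes a cost. We allow each layer to return *any* feasible point, which covers the minimizers, so we state only the constraints.

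### 3.1 Upper-layer: Plans and References

Holding the input $q$ for $j$ undisturbed steps takes the state $p$ to

$$\phi_j(p,q)=A^jp+\sum_{m=0}^{j-1}A^mBq .$$

The planning model is $\phi_M$. Given inter-sample constraint sets $\mathbb I_i$, we collect the stage constraints of the planner in

$$
\begin{aligned}
\mathbb S_i&=\{p\in\mathbb X_i\ominus\mathbb Z_i \mid Cp\notin\mathbb O\oplus(-C)\mathbb Z_i\},\\
\mathbb D_i&=\{(p,q)\in\mathbb I_i \mid p\in\mathbb S_i,\ q\in\mathbb U_i\ominus K\mathbb Z_i\}.
\end{aligned}
$$

For a horizon $N\ge1$ and terminal sets $\mathbb X_i^f$, a *plan* in mode $i$ consists of states $p_j$ and inputs $q_j$ with

$$(p_j,q_j)\in\mathbb D_i,\quad p_{j+1}=\phi_M(p_j,q_j)\quad(0\le j<N),\qquad p_N\in\mathbb X_i^f .$$

The planning problem $\mathcal P(x)$ asks for a mode $i$ and a plan in that mode with $x-p_0\in\mathbb Z_i$. These are the constraints of [4, Eq. (7)]. The following are Assumptions 3 and 4 of [4].

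**Assumption 2.** (Inter-sample condition) If $(p,q)\in\mathbb I_i$, then $\phi_j(p,q)\in\mathbb S_i$ for $0<j<M$.

**Assumption 3.** (Terminal condition) For each $p\in\mathbb X_i^f$, the terminal input $q=\kappa_i^f(p)$ satisfies $(p,q)\in\mathbb D_i$ and $\phi_M(p,q)\in\mathbb X_i^f$.

Let $s$ be a planning instant and $T=s+M$ the next one. After solving $\mathcal P(x(s))$, the planner passes down the mode $i$ and the reference

$$r_t=\phi_{t-s}(p_0,q_0),\qquad s\le t\le T.$$

Dropping the first step of the plan and appending a step from Assumption 3 gives a plan in the same mode that starts at $p_1=r_T$. Hence

$$\mathcal P(x)\text{ is feasible whenever }x-r_T\in\mathbb Z_i. \tag{5}$$

Both $r_s$ and $r_T$ are first points of plans, so they lie in $\mathbb S_i$. Assumption 2 covers the points in between, and thus

$$r_t\in\mathbb S_i,\qquad s\le t\le T. \tag{6}$$

### 3.2 Lower-layer: Cyclic Horizon Tracking and Safe Policies

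Fix the period $[s,T]$, its mode $i$ and its reference $r$. At time $k$ with $s\le k<T$, the controller predicts up to $T$. Its problem $\mathcal L(k,x)$ has the constraints [4, Eqs. (12), (17)]

$$z_k=x,\qquad z_{t+1}=Az_t+Bv_t\qquad(k\le t<T), \tag{7a}$$

$$z_t\in\mathbb X_i\ominus\mathbb E_i(t-k)\qquad(k\le t\le T), \tag{7b}$$

$$v_t\in\mathbb U_i\ominus K\mathbb E_i(t-k)\qquad(k\le t<T), \tag{7c}$$

$$C(z_t-r_t)\in C\big(\mathbb Z_i\ominus\mathbb E_i(t-k)\big)\qquad(k\le t<T), \tag{7d}$$

$$z_T-r_T\in\mathbb Z_i\ominus\mathbb E_i(T-k). \tag{7e}$$

The controller solves $\mathcal L(k,x(k))$ and applies $u(k)=v_k$.

*Safe policies:* Let $s\le k\le T$. A *policy* $\mu$ is a sequence of maps $\mu_t(\xi)=K\xi+c_t$, $k\le t<T$. A *run* of $\mu$ from $(k,x)$ is any sequence $\xi_k,\dots,\xi_T$ with

$$\xi_k=x,\qquad \xi_{t+1}=A\xi_t+B\mu_t(\xi_t)+w_t,\qquad w_t\in\mathbb W_i .$$

We call $\mu$ *safe from* $(k,x)$ if there are *centres* $a_k,\dots,a_T$, with $Ca_t=Cr_t$ and $a_T=r_T$, such that every run satisfies

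$$\xi_t\in\mathbb X_i,\quad \xi_t-a_t\in\mathbb Z_i\quad(k\le t\le T),\qquad \mu_t(\xi_t)\in\mathbb U_i\quad(k\le t<T). \tag{8}$$

For $k=T$ the policy is empty and its only run is $\xi_T=x$.

We need just one computation. If $z_{t+1}=Az_t+B\mu_t(z_t)$ is an undisturbed trajectory of $\mu$, from any initial state, then the error $e_t=\xi_t-z_t$ of a run satisfies

$$\mu_t(\xi_t)=\mu_t(z_t)+Ke_t,\qquad e_{t+1}=(A+BK)e_t+w_t. \tag{9}$$

Policies correspond one-to-one to solutions $(z,v)$ of (7a), through $v_t=\mu_t(z_t)$. Given $(z,v)$, set $c_t=v_t-Kz_t$. Given $\mu$, take its undisturbed trajectory from $x$.

**Proposition 1.** (Feasible means safe) Let $s\le k<T$ and $\mathbb W_i\ne\emptyset$. A solution of (7a) is feasible for $\mathcal L(k,x)$ if and only if its policy is safe from $(k,x)$.

*Proof.* Here $e_k=0$. By (9) and (4), $e_t$ ranges over exactly $\mathbb E_i(t-k)$ as the run varies. So, by the definition of $\ominus$, condition (8) holds for every run if and only if (7b) and (7c) hold and

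$$z_t-a_t\in\mathbb Z_i\ominus\mathbb E_i(t-k),\qquad k\le t\le T.$$

For $t=T$ this is (7e). For $t<T$, substitute $d=z_t-a_t$. A suitable centre $a_t$ exists if and only if some $d\in\mathbb Z_i\ominus\mathbb E_i(t-k)$ has $Cd=C(z_t-r_t)$, which is (7d). ∎

We can now prove the main result.

**Proposition 2.** (Recursive feasibility and safety of the closed loop) Let (3) and Assumptions 1–3 hold, and let $\mathcal P(x(0))$ be feasible. Then, whichever feasible points the two layers return, the planning problem is feasible at every planning instant, the tracking problem is feasible at every time, and (2) holds for all $k\ge0$.

*Proof.* Suppose that the planning problem is feasible at $s$. We show by induction on $k=s,\dots,T$ that

$$\text{some policy is safe from }(k,x(k)). \tag{10}$$

For $k=s$, take $\mu_t(\xi)=q_0+K(\xi-r_t)$ and $a_t=r_t$. The reference is an undisturbed trajectory of $\mu$. The error $\xi_t-r_t$ of any run starts in $\mathbb Z_i$, and it stays there by (9) and (3). Since $r_t\in\mathbb X_i\ominus\mathbb Z_i$ by (6), and $q_0\in\mathbb U_i\ominus K\mathbb Z_i$, condition (8) holds.

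Now let (10) hold for some $k<T$. By Proposition 1, $\mathcal L(k,x(k))$ is feasible, and the returned point gives a safe policy $\mu$ with $u(k)=\mu_k(x(k))$. At $t=k$, condition (8) yields

$$x(k)\in\mathbb X_i,\qquad u(k)\in\mathbb U_i,\qquad y(k)-Cr_k\in C\mathbb Z_i .$$

This gives (2), because $y(k)\in\mathbb O$ would put $Cr_k$ in $\mathbb O\oplus(-C)\mathbb Z_i$, contrary to (6). It also gives $w(k)\in\mathbb W_i$ by Assumption 1. Hence every run of the remaining maps of $\mu$ from $(k+1,x(k+1))$ is the tail of a run of $\mu$ from $(k,x(k))$. It therefore satisfies (8) with the same centres, which proves (10) for $k+1$.

At $k=T$, statement (10) gives $x(T)-r_T\in\mathbb Z_i$. By (5) the planning problem is feasible at $T$, and the argument repeats with whichever mode and plan are chosen there. Starting from $s=0$, this covers all times. ∎

**Remark 1.** (Comparison with the original proof) Put $\Phi=A+BK$. After a planning step, [4] uses the trajectory $z_{s+j}=r_{s+j}+\Phi^j(x(s)-r_s)$. Between planning steps, it adds $\Phi^{j-1}w(k)$ and $K\Phi^{j-1}w(k)$ to the previous states and inputs. The eight resulting checks of (7b)–(7e) are only indicated there. Carrying them out directly uses

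$$\Phi^j\mathbb Z_i\oplus\mathbb E_i(j)\subseteq\mathbb Z_i,\qquad \mathbb E_i(j)=\mathbb E_i(j-1)\oplus\Phi^{j-1}\mathbb W_i,$$

each of which needs its own induction, together with the rule $(\mathbb F\ominus(\mathbb G\oplus\mathbb H))\oplus\mathbb H\subseteq\mathbb F\ominus\mathbb G$.

The proof above uses none of these relations. Its policies generate the same trajectories, but these never have to be computed, and the sets $\mathbb E_i(j)$ do not occur in the proof of Proposition 2. The last step of a period is an ordinary induction step, and safety is the case $t=k$ of the invariant.

**Remark 2.** (Hypotheses not used) The proof does not use controllability, Schur stability of $\Phi$, minimality of $\mathbb Z_i$, or convexity or compactness of any set. It also avoids the inclusion $\mathbb E_i(j)\subseteq\mathbb Z_i$ invoked in [4]. That inclusion can fail if $0\notin\mathbb W_i$, for instance for $\Phi=1/2$, $\mathbb W_i=\mathbb E_i(1)=[1,2]$ and $\mathbb Z_i=[2,4]$.

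**Remark 3.** (Reading of the original formulas) Three points of interpretation arise in [4].

- Its Eq. (10) for the reference has a misprinted summation range. We use the held-input trajectory, in agreement with its Eq. (8).
- Its Eq. (17) leaves the index ranges implicit. Imposing the state and output constraints at $t=T$ makes no difference, since both follow from (7e) and (6).
- Its Remark 3 writes the right-hand side of (7d) as $C\mathbb Z_i\ominus C\mathbb E_i(t-k)$. For this variant, omit the centres and replace $\xi_t-a_t\in\mathbb Z_i$ in (8) by $C(\xi_t-r_t)\in C\mathbb Z_i$ and $\xi_T-r_T\in\mathbb Z_i$. Proposition 1 again follows from (9), (4) and the definition of $\ominus$, and the proof of Proposition 2 is the same.

## 4 Planar Vehicle Example

The following example shows why the definition of a safe policy involves centres. It is not needed for the proof.

Consider a velocity-controlled vehicle in a crosswind, with a single mode, no obstacles and

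$$A=B=I_2,\qquad K=-I_2,\qquad C=[\,1\ \ 0\,],\qquad M=2,$$

$$\mathbb X_1=\mathbb U_1=[-3,3]^2,\qquad \mathbb W_1=\{0\}\times[-1,1],\qquad \mathbb Z_1=\{e\mid \|e\|_1\le1\}.$$

Let $x(0)=0$ and $r_0=r_1=r_2=0$. Then $\mathbb E_1(1)=\mathbb E_1(2)=\mathbb W_1$ and $\mathbb Z_1\ominus\mathbb W_1=\{0\}$. A policy with $c_1=0$ has the runs $\xi_1=c_0+w_0$, $\xi_2=w_1$.

*A tube centred at the reference is too restrictive.* For $c_0=(0,1)$ the policy is safe with $a_0=a_2=0$ and $a_1=(0,1)$, so it gives a feasible point of (7). Yet one of its runs has $\xi_1-r_1=(0,2)\notin\mathbb Z_1$.

*A bound on the output error is too permissive.* For $c_0=(1,0)$ every run satisfies the state and input constraints, has $C(\xi_t-r_t)\in C\mathbb Z_1=[-1,1]$, and ends in $\mathbb Z_1$. Yet (7d) fails, because $Cz_1=1\notin\{0\}$.

Neither condition could therefore replace (8) in Proposition 1. Constraint (7d) says that the reachable states fit into one copy of $\mathbb Z_i$, which may be displaced from the reference along the kernel of $C$.

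## 5 Conclusions and Outlook

Under the invariance, inter-sample and terminal conditions of [4], and with an initially feasible planner, recursive feasibility and safety follow from one invariant: a safe policy exists until the next planning instant. The planner establishes it, the controller selects such a policy at each step, and the motion of the plant preserves it. As in [4], the guarantees hold at the sampling instants and do not include convergence to the goal.

The induction step uses the tightened constraints only through Proposition 1. This suggests treating other tube parametrizations by first identifying the class of safe policies that their constraints describe.
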